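# On Learning Extensions of Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions of $Horn$ clauses are learnable with queries, and they can be extended by admitting new kinds of goals in clause bodies. Assuming a local pseudorandom generator of polynomial stretch, we classify all extensions by monotone goals: an extension is learnable in polynomial time if and only if it translates back into $Horn$ clauses with polynomial growth.

## 1 Introduction

Angluin, Frazier and Pitt [1] gave a polynomial-time algorithm that learns conjunctions of propositional $Horn$ clauses from membership and equivalence queries. Logic programming offers many ways of enriching the body of a clause, such as disjunctions, cardinality constraints and calls to local programs. It is natural to ask which of them can be added without losing learnability.

Gaintzarain, Hermo and Navarro [10] examined one candidate, the language $Horn^{\supset}$, whose bodies may contain intuitionistic implications. They showed that its translation into $Horn$ clauses can be exponentially long, and took this as a sign that learning might be difficult. They then proved hardness by a separate argument, which simulates arbitrary boolean formulas. This leaves open whether some weaker extension is both learnable and superpolynomially more succinct than $Horn$ clauses.

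Several neighbouring boundaries are known. Allowing two positive literals in a clause makes learning as hard as for CNF [8], although multivalued dependency formulas, whose disjunctive clauses mention every variable, are learnable [13]. There are dichotomies for formulas over a finite set of connectives [6, 18] and for quantified formulas over a finite set of relations [5]. Their hard cases also come from simulating general formulas or circuits, using composition or quantified variables. An arbitrary extension of $Horn$ clauses has neither resource. It may even be learnable in time $s^{\log\log\log s}$, where $s$ is the size of the target, and then no simulation of general formulas can be expected.

We prove that the length of the translation decides learnability in every case. Let $\Gamma$ be any set of monotone goals that can be evaluated in polynomial time, and let $Horn[\Gamma]$ allow one goal from $\Gamma$ in each clause body. We assume that there is a pseudorandom generator in $NC^0$ with polynomial stretch. Then:

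- $Horn[\Gamma]$ is polynomially learnable, or even predictable with membership queries, exactly when the goals in $\Gamma$ have polynomially many minimal models.
- If that number grows with exponent $\tau$, the best exponent of a prediction algorithm lies between $\tau/2$ and $O(\tau+1)$. The upper bound comes from the algorithm of [1], unchanged.

The main observation is that a monotone goal can compute negations on its own minimal models. Thus a short program can force the full computation of any circuit whenever the goal is true, and this hides the other clauses from membership queries. The observation is related to Berkowitz's pseudo-complements for slice functions [4]. We also use three known techniques: recording a computation inside the examples [2], the tree construction of pseudorandom functions [12], and the encoding of a local generator by a constant number of terms, which Daniely and Vardi [7] used to prove hardness of DNF without queries.

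Section 2 fixes the learning models and the assumption. Section 3 defines the extended languages, and Section 4 gives the upper bound. Section 5 contains the reduction. In Section 6 we derive the dichotomy, prove a version in which goals cannot be conjoined with variables, and apply it to concrete languages. Section 7 lists some open questions.

## 2 Learning preliminaries

We write $[q]=\{1,\dots,q\}$. Logarithms are binary, and when $q$ is a power of two we identify $[q]$ with $\{0,1\}^{\log q}$. Circuits may use any gate with two inputs.

A concept is the set of models of a program over a finite signature. The learner receives the signature and a number $s$ that bounds both its size and the size of the target program.

### 2.1 Exact learning with queries

A *membership query* asks whether an interpretation is a model of the target. An *equivalence query* proposes a hypothesis and receives either a confirmation or an interpretation on which the hypothesis is wrong. A class is *polynomially learnable* if an algorithm using these queries identifies every target in time polynomial in $s$. Hypotheses may come from any class that can be evaluated in polynomial time.

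**Theorem 1.** [1] *Conjunctions of $Horn$ clauses can be exactly learned with membership and equivalence queries, using $Horn$ hypotheses, in time polynomial in the number of variables and the number of clauses.*

### 2.2 Prediction with membership queries

A *pwm-algorithm* [2] also receives an accuracy $\epsilon$. It may ask membership queries and request classified examples drawn from an unknown distribution. Finally it requests one unclassified example from the same distribution and, without further queries, guesses its label. It *predicts* a class if the guess is wrong with probability at most $\epsilon$, for every target and distribution. A class is *polynomially predictable with membership queries* if this can be done in time polynomial in $s$ and $1/\epsilon$.

Replacing equivalence queries by tests on random examples gives the following standard fact.

**Lemma 1.** [2] *Every polynomially learnable class is polynomially predictable with membership queries.*

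### 2.3 Local pseudorandom generators

All our negative results rest on the following assumption.

**Assumption 1.** *There are a constant $d$ and maps $E:\{0,1\}^q\to\{0,1\}^{q^2}$, one for each $q$, such that each output bit depends on at most $d$ input bits, and no family of polynomial-size circuits distinguishes $E(z)$, for uniform $z$, from a uniform string with non-negligible advantage.*

This is the usual assumption of a polynomial-stretch generator in $NC^0$, used for instance in [14, 15]. Any stretch $q^{1+\delta}$ yields stretch $q^2$ after a constant number of compositions.

**Lemma 2.** *Suppose Assumption 1 holds. Fix $r\ge1$, put $K=d^r$, and let $q$ range over the powers of two. There are functions $F_z:[q]^r\to\{0,1\}$, for $z\in\{0,1\}^q$, with the following properties.*

1. *$F_z(\alpha)=\pi_\alpha(z_{j_1(\alpha)},\dots,z_{j_K(\alpha)})$, where the indices $j_k(\alpha)\in[q]$ and the predicate $\pi_\alpha:\{0,1\}^K\to\{0,1\}$ do not depend on $z$.*
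2. *A circuit of size $O(q^2\log q)$ computes these indices and the truth table of $\pi_\alpha$ from $\alpha$.*
3. *For uniform $z$, circuits of size polynomial in $q$ have negligible advantage in distinguishing the whole table of $F_z$ from $q^r$ uniform bits.*

*Proof.* We use the construction of [12] with constant depth. Cut $E(z)$ into $q$ blocks $E_1(z),\dots,E_q(z)$ of length $q$. Let $F_z(\alpha_1,\dots,\alpha_r)$ be the first bit of $E_{\alpha_r}(\cdots E_{\alpha_1}(z)\cdots)$.

Each output bit of $E$ is described by $d$ indices, possibly repeated, and a truth table of constant size. So $E$ is described by a table with $q^2$ entries of $O(\log q)$ bits. Tracing $F_z(\alpha)$ back to $z$ takes $1+d+\dots+d^{r-1}$ lookups in this table and ends in $K$ indices. Each lookup costs $O(q^2\log q)$ gates, and $\pi_\alpha$ is the composition of the truth tables found. This proves (1) and (2).

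For (3), arrange the applications of $E$ in a tree of arity $q$ and depth $r$. In breadth-first order, replace their outputs one at a time by uniform strings. When an application is replaced, its input is already uniform and is used nowhere else. Hence a distinguisher for two consecutive distributions gives a distinguisher for $E$, with polynomial overhead. There are at most $q^r$ steps, so the total advantage is negligible. ∎

## 3 The languages $Horn[\Gamma]$

### 3.1 The syntax

A *goal* $G$ is an expression denoting a monotone boolean function of a finite set of variables $Var(G)$. Its size $|G|$ is its number of symbols, each variable counting as one, and we require $|G|\ge|Var(G)|$. An *instance* of $G$ is obtained by renaming its variables injectively.

**Definition 1.** *A* goal language *is a set $\Gamma$ of goals for which the value of $G\in\Gamma$ on a given assignment can be computed in time polynomial in $|G|$.*

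We do not require $\Gamma$ to be decidable or closed under any operation.

**Definition 2.** *A $Horn[\Gamma]$* program *is a finite set of clauses of the forms*

$$v_1\wedge\dots\wedge v_k\to v\qquad\text{and}\qquad v_1\wedge\dots\wedge v_k\wedge G\to v,$$

*where $k\ge0$ and $G$ is an instance of a goal in $\Gamma$. It is a $Pure[\Gamma]$* program *if $k\le2$ in the clauses of the first form and $k=0$ in those of the second.*

These clauses have sizes $k+1$ and $k+|G|+1$ respectively. The size of a program is the sum of the sizes of its clauses.

### 3.2 The model semantics

An interpretation $I$ is the set of variables that are true. We write $I\Vdash G$ when $G$ is true in $I$, and read $\wedge$ and $\to$ classically. Every variable of a program belongs to the signature, so the learner can observe it and set it in queries. Since goals are monotone, each interpretation is contained in a least model of the program. Forward chaining finds that model in polynomial time.

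**Definition 3.** *$Min(G)$ is the set of inclusion-minimal $X\subseteq Var(G)$ with $X\Vdash G$, and $\mu(G)=|Min(G)|$. The* translation exponent *of $\Gamma$ is*

$$\tau(\Gamma)=\inf\{c\ge0\mid \mu(G)=O(|G|^c)\text{ for }G\in\Gamma\},$$

*with $\inf\emptyset=\infty$.*

This setting includes the goals of $Horn^{\supset}$ [10]. They are variables, conjunctions of goals, and expressions $D\supset G$, where $D$ is a set of facts and clauses $G_i\to v_i$. By definition, $I\Vdash D\supset G$ when every model of $D$ containing $I$ forces $G$. Translations of this language are studied in [11, 16]. We need only the following.

**Proposition 1.** *Every set of $Horn^{\supset}$ goals is a goal language.*

*Proof.* By induction, goals are monotone, and $I\Vdash D\supset G$ holds exactly when the least model of $D$ containing $I$ forces $G$. In particular, the value of a goal depends only on the variables occurring in it.

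To evaluate a goal $G$ over $\Sigma$, we build a $Horn$ program $H_G$, with all heads outside $\Sigma$, that derives a variable $w_G$ from $I$ exactly when $I\Vdash G$. Variables and conjunctions are immediate. For $D\supset G$, take a fresh copy $\Sigma'$ of $\Sigma$ and the clauses $v\to v'$ for $v\in\Sigma$. Add the programs $H_{G_i}$ and $H_G$, written over $\Sigma'$ with disjoint auxiliary variables, the clauses $w_{G_i}\to v_i'$, and the copies of the facts of $D$. The variables derived in $\Sigma'$ form a copy of the least model of $D$ containing $I$, so $w_G$ is the required output. Each connective adds $O(|\Sigma|)$ clauses, and the result is evaluated by forward chaining. ∎

## 4 Learning $Horn[\Gamma]$ programs with $Horn$ programs

We identify a set of variables with its conjunction.

**Lemma 3.** *If $c>\tau(\Gamma)$, every $Horn[\Gamma]$ program of size $s$ is equivalent to a $Horn$ program of size $O(s^{c+1})$ over the same signature. Conversely, if $v\notin Var(G)$, every $Horn$ program equivalent to $G\to v$ has at least $\mu(G)$ clauses.*

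*Proof.* Replace each clause $v_1\wedge\dots\wedge v_k\wedge G\to v$ by the clauses $v_1\wedge\dots\wedge v_k\wedge X\to v$, for $X\in Min(G)$. This preserves the models and multiplies the size by $O(s^c)$.

The converse follows the argument of [10, Lemma 5]. Every $X\in Min(G)$ falsifies $G\to v$, whereas the intersection of two different such sets satisfies it. A $Horn$ clause falsified by two sets is falsified by their intersection. So different members of $Min(G)$ falsify different clauses. ∎

Theorem 1 and the sampling argument behind Lemma 1 now give the upper bound. The learner never has to compute the translation.

**Corollary 1.** *If $\tau(\Gamma)<\infty$, then $Horn[\Gamma]$ can be exactly learned in time $s^{O(\tau(\Gamma)+1)}$ and predicted with membership queries in time $(s/\epsilon)^{O(\tau(\Gamma)+1)}$. The constants in the exponents are absolute.*

## 5 Goals with many minimal models simulate local generators

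The reduction has three stages. First we use a goal to force the computation of a circuit. Then we store the seed of a generator in a constant number of further instances of that goal. Finally we turn a prediction algorithm into a distinguisher.

### 5.1 Forcing a computation

Let $G$ have variables $V=\{x_1,\dots,x_n\}$, and let $C$ be a circuit with inputs $V$. A *wire* of $C$ is an input or a gate, and $w(X)$ is the value of the wire $w$ on input $X\subseteq V$.

Take a signature with two variables $w^0,w^1$ for each wire $w$, where $x_i^1$ is $x_i$ itself, and two more variables $o$ and $a$. The program $B(G,C)$ consists of the clauses

$$G[x_i:=o]\to x_i^0\qquad\text{for each }i\in[n],\tag{1}$$

$$u^\beta\wedge v^{\gamma}\to w^{op(\beta,\gamma)}\qquad\text{for each gate }w=op(u,v)\text{ and }\beta,\gamma\in\{0,1\},\tag{2}$$

$$o\to a,\qquad w^0\wedge w^1\to a\quad\text{for each wire }w.\tag{3}$$

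This is a $Pure[\{G\}]$ program of size $O(n|G|+|C|)$. The *trace* of $X\subseteq V$ is the interpretation

$$I_X=\{w^{w(X)}\mid w\text{ is a wire of }C\}.$$

It contains neither $o$ nor $a$, and $I_X\cap V=X$.

**Lemma 4.**

(a) *If $X\in Min(G)$, then $I_X\Vdash B(G,C)$.*

(b) *Suppose $I\Vdash B(G,C)$, $a\notin I$, and $X=I\cap V$ forces $G$. Then $X\in Min(G)$ and $I=I_X$.*

*Proof.* (a) Every trace satisfies (2) and (3). The body of the $i$-th clause in (1) is true in $I_X$ exactly when $X\setminus\{x_i\}\Vdash G$. By minimality this requires $x_i\notin X$, and then $x_i^0\in I_X$.

(b) By (3), $o\notin I$ and no wire has both of its variables in $I$. If $x_i\notin X$, then $X\setminus\{x_i\}=X$ forces $G$, so (1) gives $x_i^0\in I$. If $x_i\in X$, then $x_i^0\notin I$, so (1) gives $X\setminus\{x_i\}\nVdash G$. Since $G$ is monotone, $X$ is minimal.

We have also shown that $I$ contains $w^{w(X)}$ for every input wire $w$. By (2) and induction, this holds for every wire. By (3), $I$ contains nothing else. ∎

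Thus, among the models of $B(G,C)$ that omit $a$, the goal is true only on complete traces.

### 5.2 Hiding the seed

Fix $r$ and $K=d^r$, and use the notation of Lemma 2. Constants in the $O$-notation may depend on $r$.

**Definition 4.** *Let $q\ge2$ be a power of two. A goal $G$ is* $(q,r)$-rich *if $q^2\le|G|$ and there is a colouring $\sigma:Var(G)\to[q]$ such that, for all $j_1,\dots,j_K\in[q]$, at least $q^r$ sets $X\in Min(G)$ satisfy $\{j_1,\dots,j_K\}\subseteq\sigma(X)$.*

Let $G$ be $(q,r)$-rich, with variables $V=\{x_1,\dots,x_n\}$ and colouring $\sigma$. Put $Q=q^r$. Given a map $h$ from the subsets of $V$ to $[q]^r$, call $X$ *valid* if

$$\{j_1(h(X)),\dots,j_K(h(X))\}\subseteq\sigma(X).$$

**Lemma 5.** *Some map $h$, computable by a circuit of size $O(n\log q)$, takes at least $Q/2$ values on the valid members of $Min(G)$.*

*Proof.* Choose $h$ uniformly among the affine maps $GF(2)^n\to GF(2)^{r\log q}$. Its values at different points are uniform and pairwise independent. For each $\alpha\in[q]^r$, richness provides $Q$ minimal models whose colours include $j_1(\alpha),\dots,j_K(\alpha)$. By inclusion–exclusion, the probability that $h$ sends one of them to $\alpha$ is at least

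$$Q\cdot\frac1Q-\binom Q2\frac1{Q^2}>\frac12.$$

Any of them that is sent to $\alpha$ is valid. So the expected number of values exceeds $Q/2$. ∎

Fix such an $h$. Let $C$ be a circuit with a separate output gate for each $p\in\{0,1\}^K$, $i\in[n]$ and $\beta\in\{0,1\}$. On input $X$, with $\alpha=h(X)$, this gate has value 1 exactly when

- $x_i\in X$;
- $X$ is valid and $\pi_\alpha(p)=1$; and
- $p_k=\beta$ for every $k\in[K]$ with $j_k(\alpha)=\sigma(x_i)$.

Computing $\alpha$ takes $O(n\log q)$ gates. The indices and the predicate take $O(q^2\log q)$, validity takes $O(n+q\log q)$, and each of the $2^{K+1}n$ outputs takes $O(\log q)$ more. Hence $|C|=O(|G|\log|G|)$.

Write $y_{p,i,\beta}$ for the variable $w^1$ of the output gate $w$ indexed by $p,i,\beta$. Let $B$ consist of $B(G,C)$ and the clauses

$$y_{p,i,\beta}\to x_i\qquad\text{for all }p,i,\beta.\tag{4}$$

Every trace satisfies (4). So $I_X\Vdash B$ for all $X\in Min(G)$.

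For a seed $z\in\{0,1\}^q$, let $P_z$ consist of $B$ and the $2^K$ clauses

$$G\big[x_i:=y_{p,\,i,\,z_{\sigma(x_i)}}\text{ for all }i\in[n]\big]\to a\qquad\text{for }p\in\{0,1\}^K.\tag{5}$$

The renamings are injective, so $P_z$ is a $Pure[\{G\}]$ program. Its size and the size of its signature are $O(|G|^2)$. Only the clauses (5) depend on $z$.

**Proposition 2.** *A model $I$ of $B$ falsifies $P_z$ if and only if $I=I_X$ for some valid $X\in Min(G)$ with $F_z(h(X))=1$.*

*Proof.* Let $X=I\cap V$ and

$$Y_p=\{x_i\mid y_{p,i,z_{\sigma(x_i)}}\in I\}.$$

The clause of (5) indexed by $p$ is false exactly when $a\notin I$ and $Y_p\Vdash G$. By (4), $Y_p\subseteq X$. So if some clause of (5) is false, then $X\Vdash G$, and Lemma 4(b) gives $X\in Min(G)$ and $I=I_X$.

It remains to consider $I=I_X$ with $X\in Min(G)$. Put $\alpha=h(X)$. By minimality, $Y_p\Vdash G$ is equivalent to $Y_p=X$. The set $X$ is nonempty because $\mu(G)\ge2$. Therefore, by the definition of $C$, $Y_p=X$ holds exactly when $X$ is valid, $\pi_\alpha(p)=1$, and

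$$p_k=z_{j_k(\alpha)}\quad\text{for every }k\text{ with }j_k(\alpha)\in\sigma(X).$$

For valid $X$, the last condition applies to all $k$. So a suitable $p$ exists exactly when $X$ is valid and $\pi_\alpha(z_{j_1(\alpha)},\dots,z_{j_K(\alpha)})=1$. The left-hand side is $F_z(\alpha)$. ∎

### 5.3 From prediction to distinguishing

**Theorem 2.** *Suppose Assumption 1 holds, and fix $r$. Let $\Delta$ be a goal language that contains, for infinitely many $q$, a $(q,r)$-rich goal $G_q$ whose size is bounded by a fixed polynomial in $q$. There are bounds $s_q=O(|G_q|^2)$ with the following property. Every polynomial-time pwm-algorithm that predicts $Pure[\Delta]$ makes more than $q^r/10$ queries and requests in the worst case, on inputs $s=s_q$ and $\epsilon=1/4$, for all sufficiently large such $q$.*

*Proof.* Apply the preceding construction to $G_q$, and let $s_q$ bound the sizes of $P_z$ and its signature. By Lemma 5, choose a set $W\subseteq[q]^r$ of exactly $Q/2$ elements and, for each $\alpha\in W$, a valid $X_\alpha\in Min(G_q)$ with $h(X_\alpha)=\alpha$. Let $\mathcal D$ be the uniform distribution on the traces $I_{X_\alpha}$.

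For a table $T:[q]^r\to\{0,1\}$, define the concept

$$M_T=\{I\mid I\Vdash B\}\setminus\{I_X\mid X\in Min(G_q)\text{ is valid and }T(h(X))=1\}.$$

By Proposition 2, $M_{F_z}$ is the set of models of $P_z$. Membership in $M_T$ can be decided in polynomial time, since $G_q$ can be evaluated efficiently and minimality takes $n+1$ evaluations to test. Each decision reads at most one entry of $T$. The label of $I_{X_\alpha}$ is $1-T(\alpha)$.

Suppose an algorithm $\mathcal A$ violates the conclusion for infinitely many $q$. Given $T$, run $\mathcal A$ with concept $M_T$ and distribution $\mathcal D$. Reject if it exceeds its time bound or makes more than $Q/10$ queries and requests. Otherwise accept exactly when its prediction is correct.

This test is computed by a randomized circuit of size polynomial in $q$. Indeed, $r$ is constant, and $G_q$, $B$, $\sigma$, $h$, $C$ and the sets $X_\alpha$ can all be built into the circuit.

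If $T=F_z$, the test accepts with probability at least $3/4$. Now let $T$ be uniform. At most $Q/10$ entries have been read when $\mathcal A$ requests the element to predict. That element corresponds to a fresh uniform $\alpha\in W$. So with probability at least $4/5$ its entry is unread, and its label is then a uniform bit independent of everything $\mathcal A$ has seen. The test therefore accepts with probability at most

$$\frac15+\frac45\cdot\frac12=\frac35.$$

Fixing the random bits gives circuits with advantage at least $3/20$ for infinitely many $q$. This contradicts Lemma 2(3). ∎

## 6 Learnable extensions are polynomially translatable

### 6.1 The dichotomy

**Theorem 3.** *Suppose Assumption 1 holds. For every goal language $\Gamma$, the following are equivalent.*

1. *$\tau(\Gamma)<\infty$.*
2. *Every $Horn[\Gamma]$ program has an equivalent $Horn$ program, over the same signature, of polynomially bounded size.*
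3. *$Horn[\Gamma]$ is polynomially learnable.*
4. *$Horn[\Gamma]$ is polynomially predictable with membership queries.*

*Moreover, if a pwm-algorithm predicts $Horn[\Gamma]$ in time $O(s^\lambda)$ for $\epsilon=1/4$, then $\lambda\ge\tau(\Gamma)/2$.*

*Proof.* The implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ follow from Lemma 3, Theorem 1 and Lemma 1. The last assertion gives $(4)\Rightarrow(1)$, so it suffices to prove it.

Suppose $2\lambda<c<\tau(\Gamma)$ for some real $c$, and fix an integer $r\ge2c$. The ratio $\mu(G)/|G|^c$ is unbounded on $\Gamma$, and $\mu(G)\le2^{|G|}$. Hence there are goals $G\in\Gamma$ of arbitrarily large size $N$ with $\mu(G)\ge N^c$.

For such a goal, let $q$ be the largest power of two not exceeding $N^{c/r}$. Then

$$q^2\le N\qquad\text{and}\qquad N^c/2^r<q^r\le\mu(G).$$

Take new variables $t_1,\dots,t_q$ and put

$$G_q=t_1\wedge\dots\wedge t_q\wedge G.$$

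Give $t_j$ the colour $j$ and colour the other variables arbitrarily. Each of the $\mu(G)$ minimal models of $G_q$ contains every colour, so $G_q$ is $(q,r)$-rich. Its size is $\Theta(N)$, which is polynomial in $q$.

These goals form a goal language $\Delta$, and every $Pure[\Delta]$ program is a $Horn[\Gamma]$ program. By Theorem 2, whose proof uses only $\epsilon=1/4$, the algorithm needs $q^r/10=\Omega(N^c)$ steps for some $s=O(N^2)$. But it takes only $O(N^{2\lambda})$ steps, a contradiction. ∎

### 6.2 Goals that stand alone

The last proof stored the seed in the variables $t_j$ conjoined with the goal. We now show that, for languages closed under restriction, the seed can be stored in the goal itself.

**Definition 5.** *A goal language $\Gamma$ is* hereditary *if there is a constant $e$ with the following property. Whenever $G\in\Gamma$, $U\subseteq Var(G)$, $|U|\ge2$ and $U\Vdash G$, some instance $G_U$ of a goal in $\Gamma$ has its variables in $U$, has size at most $|U|^e$, and agrees with $G$ on all subsets of $U$.*

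For example, the threshold goals form a hereditary language, and so do the monotone read-once formulas.

**Lemma 6.** *Let $\Gamma$ be hereditary, fix $r$, and let $c\ge4K+r$ be sufficiently large. Suppose $G\in\Gamma$ has $n\ge2$ variables and $\mu(G)\ge n^c$. Then there is a set $U$ of $m\ge c$ variables such that $G_U$ is $(q,r)$-rich, where $q$ is the largest power of two not exceeding $m^{1/4}$.*

*Proof.* For $S\subseteq Var(G)$, let $\mu(S)$ count the members of $Min(G)$ contained in $S$. Choose $U$ of least size $m\ge2$ with $\mu(U)\ge m^c$. Since $\mu(U)\le2^m$, we have $m\ge c$. Every proper subset $S$ of $U$ satisfies

$$\mu(S)\le\max(1,|S|^c).\tag{6}$$

The minimal models of $G_U$ are the members of $Min(G)$ contained in $U$. By (6) their union is $U$. So $Var(G_U)=U$ and $|G_U|\ge m\ge q^2$.

Call a sequence $(u_1,\dots,u_k)\in U^k$, with repetitions allowed, *heavy* if at least $m^{c-2k}$ minimal models of $G_U$ contain all its elements. The empty sequence is heavy.

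We claim that every heavy sequence of length $k<K$ can be extended to a heavy sequence of length $k+1$ by more than $\sqrt m$ different elements. Let $S$ be the set of these elements, and suppose $|S|\le\sqrt m$. Consider the minimal models containing the sequence. By (6), at most $m^{c/2}$ of them lie inside $S$. Each of the others contains some $u\in U\setminus S$, and each such $u$ occurs in fewer than $m^{c-2k-2}$ of them. As $c\ge4K$, their total number is less than

$$m^{c/2}+m\cdot m^{c-2k-2}\le2m^{c-2k-1}\le m^{c-2k}.$$

This contradicts heaviness and proves the claim.

Now choose $\sigma:U\to[q]$ uniformly at random. A given set of more than $\sqrt m$ elements misses a given colour with probability at most $\exp(-\sqrt m/q)\le\exp(-m^{1/4})$. There are at most $m^K$ sequences of length less than $K$ and at most $m$ colours. For large $c$, and hence large $m$,

$$m^{K+1}\exp(-m^{1/4})<1.$$

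So for some $\sigma$, every heavy sequence of length less than $K$ has a heavy extension by an element of each colour.

Given $j_1,\dots,j_K$, we can then build, one element at a time, a heavy sequence with these colours. At least $m^{c-2K}\ge q^r$ minimal models contain it. ∎

**Theorem 4.** *Suppose Assumption 1 holds and $\Gamma$ is hereditary. Then conditions (1)–(4) of Theorem 3 remain equivalent when $Horn[\Gamma]$ is replaced by $Pure[\Gamma]$.*

*Proof.* Only $(4)\Rightarrow(1)$ needs a new argument. Suppose $\tau(\Gamma)=\infty$ and some pwm-algorithm predicts $Pure[\Gamma]$ in time $O(s^\lambda)$ for $\epsilon=1/4$. Fix an integer $r>16e\lambda$.

For every $c$, some goal in $\Gamma$ with $n\ge2$ variables has $\mu(G)\ge|G|^c\ge n^c$. Letting $c$ grow, Lemma 6 gives $(q,r)$-rich goals for infinitely many $q$. Up to renaming they belong to $\Gamma$, and their sizes are at most $m^e<(2q)^{4e}\le q^{8e}$. Theorem 2 requires more than $q^r/10$ steps, whereas the algorithm takes $O(q^{16e\lambda})$. ∎

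### 6.3 Consequences

By Proposition 1, Theorem 3 classifies every fragment of $Horn^{\supset}$ obtained by choosing which goals may be added to $Horn$ bodies. The following consequences are also under Assumption 1.

*Example 1.* For $k\ge1$ and $n\ge2$, let

$$G_{k,n}=\bigwedge_{i=1}^k\Big(\big[(a_{i1}\to b)\wedge\dots\wedge(a_{in}\to b)\big]\supset b\Big).$$

The case $k=n$ is the goal used for the translation lower bound in [10, Lemma 4]. The $i$-th conjunct is equivalent to $b\vee a_{i1}\vee\dots\vee a_{in}$. So $\mu(G_{k,n})=n^k+1$, while the size is $\Theta(kn)$.

A set of these goals gives a learnable extension exactly when $k$ is bounded on it. Indeed, $n^k=O((kn)^c)$ with $k>c$ implies $2^{k-c}=O(k^c)$, which bounds $k$. Thus arbitrarily slow growth of $k$ destroys learnability. For fixed $k$ and arbitrary $n$, the best prediction exponent is $\Theta(k)$.

*Example 2.* The cardinality constraint "at least $k$ of $x_1,\dots,x_n$" has size $\Theta(n)$ and $\binom nk$ minimal models. A set of such constraints gives a learnable extension exactly when $\min(k,n-k)$ is bounded on it.

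The boundary is the same in two other standard protocols. A *closure query* [3] returns the least model of the target containing a given interpretation. In *learning from entailment* [9], examples and membership queries are $Horn$ clauses, labelled according to whether the target entails them.

**Corollary 2.** *Theorems 3 and 4 also hold when closure queries are allowed, and for learning and prediction from entailment.*

*Proof.* For the upper bounds, additional queries do no harm, and $Horn$ programs are exactly learnable from entailment in polynomial time [9].

For the lower bounds, note that $a$ occurs in no body of $P_z$. To answer a closure query on $I$, compute the least model $J$ of $B$ containing $I$. The answer is $J$ if $J\Vdash P_z$, and $J\cup\{a\}$ otherwise. In the proof of Theorem 2 we make this choice by testing $J\in M_T$, which reads at most one entry of $T$.

An entailment query is answered by one closure query. Finally, $P_z$ entails $I_{X_\alpha}\to a$ exactly when $F_z(\alpha)=1$, so these clauses can serve as the random examples. The rest of the proof is unchanged. ∎

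## 7 Conclusions

Under Assumption 1, adding monotone goals to $Horn$ bodies preserves polynomial learnability only when the algorithm of Angluin, Frazier and Pitt already learns the resulting programs in polynomial time. The long translation that suggested hardness in [10] therefore implies hardness, for every such extension and however slight the superpolynomial growth.

Any assumption that yields this dichotomy must also imply that CNF is not polynomially predictable from random examples. Indeed, programs with the goals $G_{k,2}$ are CNF formulas over the polynomially many conjunctions of at most three literals. Hardness of CNF has recently been derived from a subexponential form of the Learning With Errors assumption [17], and we do not know whether the dichotomy follows from it as well.

Our reduction uses the freedom to give a goal a head, in clauses (1). Does the dichotomy extend to goals that may occur only in headless constraints, or to arbitrary relations closed under intersection? Does the translation exponent determine the exact exponent of learning?
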